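# Egalitarian Bandit Assignment from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret guarantees of Lim, Tan and Soh for `EgalUCB`, a policy that assigns $U$ users to distinct arms of a $K$-armed stochastic bandit. The proof compares every selected arm with the best arm that was left out. One inequality for this comparison yields both the problem-dependent and the problem-independent upper bound, with smaller constants, and the first bound gains a factor of $U$ in its leading term. We also give a short proof of a stronger policy-independent lower bound, which closes the gap of $\sqrt U$ left in their work.

## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent learns which of $K$ arms pay well by playing them. Lim, Tan and Soh (2024) introduced an egalitarian variant, `EgalMAB`. The agent serves $U<K$ users for $T$ steps, no arm can be shared within a step, and performance is measured by the user whose expected total reward is smallest.

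Their main result is that the policy `EgalUCB` has regret
$$
O\Bigl(\sqrt{(K-U)\,T\ln (T)/U}\Bigr),
$$
together with a logarithmic bound when the best $U$ arms are separated from the rest. Their proof uses the machinery of general combinatorial semi-bandits. It splits the regret over an infinite sequence of events governed by two tuned geometric sequences, sorts the played sets by their gaps, and sums over a worst-case schedule. The policy itself only ranks $K$ numbers, which suggests a question:

> *Can `EgalUCB` be analyzed as easily as the UCB policy for a single user?*

We show that it can. Sections 3 and 4 recall the problem and the policy, and Section 5 states the results. Section 6 derives both upper bounds from a union bound (Lemma 1) and one comparison of two indices (Lemma 2). It also derives the lower bound from one use of Pinsker's inequality. The lemmas are proved in full in Appendices A and B. No result of Lim et al. is used.

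## 2 Related Works

**Upper Bounds with Multiple Plays.** The sequence of events used by Lim et al. comes from Kveton et al. (2015). Wang and Chen (2017) replace it with "reverse amortization", which transfers the errors of well-sampled arms to poorly sampled ones.

The closest earlier argument, and the simplest we know that gives both kinds of bound, is the matroid bandit analysis of Kveton et al. (2014). It matches selected arms to optimal arms and keeps a counter and a sampling threshold for every pair. It then bounds a worst-case schedule by a telescoping lemma for the sorted gaps. The problem-independent bound needs a second decomposition, into small and large gaps, and an optimized cutoff. That analysis concerns a slightly different policy, but its leading terms, rescaled for $U$ samples per block, already indicate the extra factor of $U$ in Theorem 1.

We keep their idea of charging regret to individual suboptimal arms. Because we compare all selected arms with the same omitted arm, and bound each charge by the number of the play, we need no matching, pairwise counters, thresholds, sorting of gaps or cutoff.

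**Classical UCB Arguments.** The index comparison and the union bound go back to Auer, Cesa-Bianchi and Fischer (2002). Summing confidence widths and applying the Cauchy–Schwarz inequality is the standard route to problem-independent bounds; see Foster and Rakhlin (2023), and Wen, Kveton and Ashkan (2015) for semi-bandits. We claim none of these tools as new. The simplification is that the inequality which is summed also caps the length of the sum.

**Lower Bounds.** Averaging Pinsker's inequality over a hidden good arm is the method of Auer, Cesa-Bianchi, Freund and Schapire (2002). For the total reward of $U$ plays, Lattimore et al. (2018) prove a lower bound of order $\sqrt{UKT}$ with binary rewards, when $K/U$ is an integer and at least $8$. After division by $U$, this is the rate of Theorem 3 in that range. Zimmert, Luo and Wei (2019) treat $U>K/2$ in the adversarial setting. Our proof compares a random set of good arms with the same set plus one arm, a device that Bacchiocchi, Cesari and Colomboni (2026) also use for adversarial bandits. Here it handles every $U<K$ without cases.

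## 3 `EgalMAB` Problem

**Environment.** An instance $\nu$ gives each arm $a\in[K]$ a reward distribution with mean $\mu_a$. Each arm has its own i.i.d. sequence of rewards, independent of the other arms, and each play reveals the next term. The instance is *1-subgaussian* if a reward $X$ of any arm $a$ satisfies $\mathbb E[e^{\lambda(X-\mu_a)}]\le e^{\lambda^2/2}$ for all real $\lambda$.

**Agent Policy.** At each step $t\in[T]$, a policy $\pi$ uses past observations, and possibly its own randomness, to give $U$ distinct arms to the $U$ users. It then observes all $U$ rewards. Throughout, $1\le U<K$.

**Egalitarian Objective.** Let $S_{u,T}$ be the total reward of user $u$, and let $\mu_*$ be the sum of the $U$ largest means. The regret is
$$
R_T:=\frac{T\mu_*}{U}-\min_{u\in[U]}\mathbb E[S_{u,T}].
$$
We write $R_{\pi\nu}$ when the policy and the instance need to be named.

## 4 `EgalUCB` Policy

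The policy works in blocks of $U$ steps. As in Lim et al., the horizon consists of $B=T/U$ whole blocks. Let $B_{a,b}$ count the blocks among the first $b$ in which arm $a$ is played. Let $\hat\mu_{a,n}$ be the average of the first $nU$ terms of its reward sequence. After $b$ blocks, the index of arm $a$ is
$$
\mathrm{UCB}_{a,b}:=\hat\mu_{a,B_{a,b}}+\epsilon_{b,B_{a,b}},
\qquad\text{where}\qquad
\epsilon_{b,n}:=\sqrt{\frac{6\ln(bU)}{nU}}.
$$
An arm that has not been played has index $+\infty$.

> **`EgalUCB`** (Lim et al., 2024). For $b=1,\dots,B$:
> 1. Let $A_b$ consist of $U$ arms with the largest $\mathrm{UCB}_{a,b-1}$, with ties broken arbitrarily.
> 2. Rotate these arms among the users for $U$ steps.
> 3. Recompute the index of every arm.

Step 3 follows their detailed Algorithm 2, which is the version their proofs analyze. Their abbreviated Algorithm 1 displays the update only for the arms in $A_b$.

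Each user plays each arm of $A_b$ once, and $A_b$ is chosen before those rewards are seen. All users therefore have the same expected reward, and
$$
R_T=\mathbb E\Bigl[\sum_{b=1}^{B}\Delta_{A_b}\Bigr],
\qquad\text{where}\qquad
\Delta_A:=\mu_*-\sum_{a\in A}\mu_a. \tag{1}
$$

## 5 Main Results

For the upper bounds, label the arms so that $\mu_1\ge\dots\ge\mu_K$. Put
$$
\Delta_{\min}:=\mu_U-\mu_{U+1},\qquad
\Delta_{\max}:=\max_{|A|=U}\Delta_A,\qquad
M:=\min\{U,K-U\}.
$$

**Theorem 1 (Problem-Dependent Upper Bound).** *On every 1-subgaussian instance with $\Delta_{\min}>0$, `EgalUCB` satisfies*
$$
R_T\le\frac{48\ln T}{U}\sum_{a>U}\frac1{\mu_U-\mu_a}+\frac{4K\Delta_{\max}}{U}.
$$

**Theorem 2 (Problem-Independent Upper Bound).** *On every 1-subgaussian instance with means in $[0,1]$, `EgalUCB` satisfies*
$$
R_T\le\frac{\sqrt{96\,M(K-U)\,T\ln T}}{U}+\frac{4KM}{U}.
$$

These imply Theorems 1 and 2 of Lim et al. The hypotheses and the second terms are the same as theirs. Since $\mu_U-\mu_a\ge\Delta_{\min}$ for $a>U$, and $M\le U$, the first terms compare as follows.

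| | Lim et al. | Here, at most |
|---|---|---|
| Theorem 1 | $2136(K-U)\ln(T)/\Delta_{\min}$ | $48(K-U)\ln(T)/(U\Delta_{\min})$ |
| Theorem 2 | $\sqrt{8544(K-U)T\ln(T)/U}$ | $\sqrt{96(K-U)T\ln(T)/U}$ |

For the lower bound, let $\mathcal V$ be the class of instances whose rewards are Gaussian with variance $1$ and means in $[0,1]$.

**Theorem 3 (Policy-Independent Lower Bound).** *For all $U<K$, all $T\ge1$ and every policy $\pi$, some $\nu\in\mathcal V$ has*
$$
R_{\pi\nu}\ge\min\Bigl\{\frac{MT}{8U},\ \frac{\sqrt{M(K-U)\,T}}{16\,U}\Bigr\}.
$$

For $K\ge2U$, this is $\min\{T/8,\ \tfrac1{16}\sqrt{(K-U)T/U}\}$. In that range, Lim et al. state the lower bound $\sqrt{(K-U)T}/(76U)$. Their statement needs a condition on the horizon, because $R_{\pi\nu}\le T$ on $\mathcal V$. The instances in their proof belong to $\mathcal V$ exactly when $K-U\le2TU^2$. Theorem 3 implies their bound on the larger range $K-U\le90TU^2$.

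## 6 Regret Analysis

### 6.1 Problem-Dependent Upper Bound

Call block $b$ *good* if $b>\lceil K/U\rceil$ and
$$
|\hat\mu_{a,n}-\mu_a|\le\epsilon_{b-1,n}\qquad\text{for all }a\in[K]\text{ and }n\in[b-1].
$$
Call it *bad* otherwise. A union bound shows that bad blocks are rare.

**Lemma 1.** *The expected number of bad blocks is at most $4K/U$.*

Let $\theta_b:=\max_{i\notin A_b}\mu_i$ be the best mean left out of block $b$, and put $c:=\sqrt{24\ln(T)/U}$. The next lemma is the inequality of the title.

**Lemma 2.** *If $b$ is the $j$-th good block in which arm $a$ is played, then*
$$
\theta_b-\mu_a\le c/\sqrt j .
$$

The set $A_b$ contains as many arms $a>U$ as it omits arms of $[U]$, and each omitted arm has mean at most $\theta_b$. Hence
$$
\Delta_{A_b}\le\sum_{a\in A_b,\ a>U}(\theta_b-\mu_a).
$$
Let $N_a$ be the number of good blocks in which $a$ is played. By Lemma 2, the good blocks contribute at most
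$$
\sum_{a>U}\sum_{j=1}^{N_a}\frac{c}{\sqrt j}\le2c\sum_{a>U}\sqrt{N_a}
$$
to the sum in (1). Each bad block contributes at most $\Delta_{\max}$. By Lemma 1, every 1-subgaussian instance therefore satisfies
$$
R_T\le2c\,\mathbb E\Bigl[\sum_{a>U}\sqrt{N_a}\Bigr]+\frac{4K\Delta_{\max}}U. \tag{2}
$$

*Proof of Theorem 1.* A block that plays an arm $a>U$ omits an arm of $[U]$, so it has $\theta_b\ge\mu_U$. Lemma 2 with $j=N_a$ gives $\sqrt{N_a}\le c/(\mu_U-\mu_a)$, and this is trivial if $N_a=0$. Substitute it into (2) and use $2c^2=48\ln(T)/U$. ∎

### 6.2 Problem-Independent Upper Bound

*Proof of Theorem 2.* A set of $U$ arms contains at most $M$ arms outside $[U]$. Hence $\sum_{a>U}N_a\le MT/U$ and, as the means lie in $[0,1]$, also $\Delta_{\max}\le M$. By the Cauchy–Schwarz inequality,
$$
\sum_{a>U}\sqrt{N_a}\le\sqrt{(K-U)MT/U}.
$$
Substitute both bounds into (2). ∎

### 6.3 Policy-Independent Lower Bound

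Fix a policy $\pi$ and a number $\Delta\in(0,1]$. The arms are no longer labeled in order of their means. For $I\subseteq[K]$, let $\nu_I\in\mathcal V$ have mean $\Delta$ on $I$ and mean $0$ elsewhere. Define
$$
\rho:=\frac{1}{\Delta T}\max_{|I|\le U}R_{\pi\nu_I}\ge0 .
$$
Let $f_I(a)\in[0,1]$ be the expected fraction of the $T$ steps in which $\pi$ plays arm $a$ on $\nu_I$. Then $\sum_af_I(a)=U$.

Draw a uniformly random set $W$ of $U-1$ arms, and then a uniformly random arm $J\notin W$. Put
$$
p:=\mathbb E[f_{W\cup\{J\}}(J)],\qquad q:=\mathbb E[f_W(J)].
$$
These measure how often $J$ is played when its mean is $\Delta$ and when its mean is $0$. Small regret forces them apart, while a small $\Delta$ keeps them together.

**Lemma 3.** $\displaystyle p-q\ge\frac12-\frac{2U\rho}{M}$.

**Lemma 4.** $\displaystyle p-q\le\frac\Delta2\sqrt{\frac{MT}{K-U}}$.

*Proof of Theorem 3.* Take $\Delta=\min\bigl\{1,\tfrac12\sqrt{(K-U)/(MT)}\bigr\}$. Lemma 4 gives $p-q\le1/4$, so Lemma 3 gives $\rho\ge M/(8U)$. Some $\nu_I$ therefore has regret at least $\Delta TM/(8U)$, which is the stated bound. ∎

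## 7 Discussion

Both upper bounds for `EgalUCB` follow from Lemma 2. Summing it gives (2), and evaluating it at an arm's last good block gives the logarithmic bound. The results also clarify the role of $U$.

**Worst-case instances.** Suppose that $T\ge KU$. Then the minimum in Theorem 3 is its second entry. Since $KM\le2U(K-U)$, the second term of Theorem 2 is at most $4\sqrt{2M(K-U)T}/U$. The two theorems therefore agree up to a factor $O(\sqrt{\ln T})$ for every $U<K$. This confirms the conjecture of Lim et al. that the policy has the optimal dependence on $U$. They suggested that a sharper upper bound might close the gap, but for $K\ge2U$ it is the lower bound that had to move.

**Fixed gaps.** Lim et al. observed regret roughly proportional to $1/U$ in an experiment where the gap was held fixed. This is consistent with the factor $1/U$ in Theorem 1. It does not conflict with Theorem 3, whose instances have a gap that shrinks with $U$.

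## A Proofs of Upper Bounds

We use the Chernoff bound: the average of $s$ i.i.d. 1-subgaussian variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-s\epsilon^2/2}$.

*Proof of Lemma 1.* Let $m=\lceil K/U\rceil$. Since $U<K$, we have $2\le m\le2K/U$. For fixed $a$ and $n$, the event $|\hat\mu_{a,n}-\mu_a|>\epsilon_{b,n}$ has probability at most $2(bU)^{-3}$. For $b\ge m$, block $b+1$ is bad only if one of $Kb$ such events occurs. The expected number of bad blocks is thus at most
$$
m+\frac{2K}{U^3}\sum_{b\ge2}\frac1{b^2}\le\frac{4K}{U}. \qquad ∎
$$

*Proof of Lemma 2.* Unplayed arms have infinite index, so every arm is played in the first $\lceil K/U\rceil$ blocks, all of which are bad. Arm $a$ was also played in $j-1$ good blocks before $b$, so $n:=B_{a,b-1}\ge j$. Choose $i\notin A_b$ with $\mu_i=\theta_b$. Then
$$
\theta_b\le\mathrm{UCB}_{i,b-1}\le\mathrm{UCB}_{a,b-1}\le\mu_a+2\epsilon_{b-1,n}\le\mu_a+\frac c{\sqrt j}.
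$$
The first and third inequalities hold because $b$ is good. The second holds because $a$ was selected and $i$ was not. The last uses $(b-1)U\le T$ and $n\ge j$. ∎

## B Proofs of Lower Bound

We use Pinsker's inequality: for probability laws $P,Q$ and a random variable $Z\in[0,1]$, we have $|\mathbb E_P Z-\mathbb E_Q Z|\le\sqrt{D_{\mathrm{KL}}(P\|Q)/2}$.

*Proof of Lemma 3.* Let $|I|\le U$. On $\nu_I$ we have $\mu_*=\Delta|I|$, and the users' expected rewards add up to $\Delta T\sum_{a\in I}f_I(a)$. The smallest of them is at most their average, so
$$
\sum_{a\in I}f_I(a)\ge|I|-U\rho. \tag{3}
$$
Given the set $W\cup\{J\}$, the arm $J$ is uniform among its $U$ members. Hence (3) gives $p\ge1-\rho\ge1-U\rho/M$.

For $I=W$, (3) gives $\sum_{a\notin W}f_W(a)\le1+U\rho$. Given $W$, the arm $J$ is uniform among the other $K-U+1$ arms, so
$$
q\le\frac{1+U\rho}{K-U+1}\le\frac12+\frac{U\rho}M .
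$$
Subtracting proves the lemma. ∎

*Proof of Lemma 4.* Fix $W$ and $J$. Let $P$ and $Q$ be the laws of the history of $\pi$ on $\nu_W$ and $\nu_{W\cup\{J\}}$. In their likelihood ratio, the factors from the policy and from the arms other than $J$ cancel. Thus $\ln(dP/dQ)$ is the sum of $\Delta^2/2-\Delta X$ over the observed rewards $X$ of arm $J$. Under $P$, each such reward has mean $0$ given the past and the current assignment, so
$$
D_{\mathrm{KL}}(P\|Q)=\tfrac12\Delta^2\,Tf_W(J).
$$
Pinsker's inequality, applied to the fraction of steps in which $J$ is played, gives
$$
f_{W\cup\{J\}}(J)-f_W(J)\le\frac\Delta2\sqrt{Tf_W(J)}.
$$
Averaging over $W$ and $J$ with Jensen's inequality yields $p-q\le\frac\Delta2\sqrt{Tq}$. Finally, $f_W\le1$ and $\sum_af_W(a)=U$ imply
$$
q\le\min\Bigl\{1,\frac U{K-U+1}\Bigr\}\le\frac M{K-U}. \qquad ∎
$$
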